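# Limits of Semidefinite Relaxation for Optimal Distributed Control: A Dichotomy of Controller Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fazelnia, Madani, Kalbat and Lavaei proposed low-rank semidefinite programming (SDP) relaxations for designing a static controller with a prescribed sparsity pattern. This paper asks how far the resulting lower bounds can be improved by SDPs of arbitrary size whose feasible set does not depend on the state weight. Call a pattern *tame* if all but at most one of its free entries lie in a single row or column, or if all of them lie in a $2\times2$ submatrix. For a tame pattern, any plant and any compact set of admissible gains, we construct a relaxation on that set whose value is at least $1-\eta$ times the optimal cost, for all weights at once. For every other pattern and every finite horizon of length at least six, we construct a plant on which every such relaxation has worst-case optimality degree 0%. More precisely, along some sequence of state weights, the optimal cost diverges while the SDP bound stays bounded above. Three decentralized gains suffice for this failure, and four suffice on the infinite horizon. No complexity assumption is used.

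## I. INTRODUCTION

The optimal distributed control (ODC) problem asks for a static gain with a given sparsity pattern that minimizes a quadratic cost. Fazelnia, Madani, Kalbat and Lavaei [1] relaxed it to semidefinite programs with solutions of rank at most 3. They measured the outcome by the *optimality degree*, the ratio of the SDP bound to the cost of a recovered controller, and reported degrees above 99% on a power network. The rank bound gives no guarantee on this ratio. It is therefore natural to ask whether a larger or better designed SDP could guarantee some positive optimality degree, and how the answer depends on the controller structure.

Existing limitations in control concern other questions. Quadratic invariance characterizes convexity of the set of closed-loop maps of structured dynamic controllers [2], [3]. Static output feedback stabilization is NP-hard [4], [5], and its solution set can be topologically incompatible with a linear matrix inequality (LMI) [6]. These results do not constrain the quality of an SDP lower bound for one fixed plant. Neither do lower bounds on the size of SDP formulations [7], [8], which require a growing number of variables.

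The closest earlier work is Scheiderer's theorem that certain convex semialgebraic sets have no exact semidefinite representation [9]. Fawzi gave an elementary proof [10], and Bettiol, Kummer and Mendes treated Grassmannians [11]. The absence of an exact representation still leaves room for arbitrarily good approximations. It is also known that Lasserre-type relaxations are inexact at cusps [12], [13]. However, a single cusp does not obstruct general SDPs, because the closed convex hull of any real algebraic curve has a semidefinite representation [14].

In this paper, we consider all SDP relaxations in which the state weight $Q$ enters only through the objective. The results are as follows.

- For tame patterns, a worst-case optimality degree arbitrarily close to 100% is achievable on every plant and every horizon, provided a compact set of admissible gains containing an optimal one is known (Theorem 1).
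- For every other pattern and every finite horizon $p\ge6$, there is a plant on which every relaxation has worst-case degree 0%. This holds even if the relaxation only has to cover an arbitrarily small ball of gains about the origin (Theorem 2).
- The same failure occurs on the infinite horizon, on a plant with 25 states, for every pattern with four free entries in distinct rows and columns (Theorem 3).

Theorems 1 and 2 thus classify all patterns for finite $p\ge 6$. The sparse formulation of [1] has treewidth at most 2 on both sides of the boundary, so treewidth does not detect it. The hard plants are specially constructed and the hard weights are increasingly ill-conditioned, so there is no conflict with the experiments in [1].

We borrow the passage from an SDP to sums of squares of generically smooth functions from [9], [10], [15]. Our new ingredient is a *moving cusp*: by changing $Q$ alone, one can confine the gain to a curve with a cusp at any prescribed point of an open set. The positive result uses the theorem of Blekherman, Smith and Velasco [16], together with the expansion of closed-loop maps in minors of the gain, which is classical in pole placement [17].

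Section II sets up the problem, and Section III treats tame patterns. Section IV develops the cusp obstruction, which is applied to finite horizons in Section V and to the infinite horizon in Section VI. Section VII concludes.

### A. Notations

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ the corresponding inner product. A signal is identified with the power series $u(s)=\sum_{\tau\ge0}u[\tau]s^\tau$. Subscripts on a function of several variables denote partial derivatives.

## II. PRELIMINARIES

### A. Problem Formulation

A *plant* $(A,B,C,c)$ and a gain $K\in\mathbb R^{m\times r}$ define the closed loop
$$x[\tau+1]=Ax[\tau]+Bu[\tau],\quad y[\tau]=Cx[\tau],\quad u[\tau]=Ky[\tau],\quad x[0]=c\in\mathbb R^n .$$
A *pattern* is a set of $l$ positions in $K$, called the free entries. Let $\mathcal K$ be the space of gains that vanish elsewhere. Given a horizon $p\le\infty$, a gain is *admissible* if it lies in $\mathcal K$ and, when $p=\infty$, makes $A+BKC$ Schur stable. As in [1], the cost is
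$$J_Q(K)=\sum_{\tau=0}^p\big(x[\tau]^TQx[\tau]+u[\tau]^TRu[\tau]\big)+\alpha\|K\|^2,$$
where $Q,R\succ0$ and $\alpha\ge0$. Its infimum over all admissible gains is denoted by $J^{\rm opt}(Q)$.

### B. SDP Relaxations

If the constraints could depend arbitrarily on all the data, an SDP could simply store the optimal cost. We exclude this by fixing the feasible set as $Q$ varies, in the manner of extended formulations [7].

**Definition 1.** Fix the plant, the pattern, $p$, $R$, $\alpha$ and a set $\Omega$ of admissible gains. An *SDP relaxation on $\Omega$* consists of

1. a set $\mathcal S=\{W\in\mathcal A: W\succeq0\}$, where $\mathcal A$ is an affine space of symmetric matrices of any finite order;
2. an affine function $F_Q$ for each $Q\succ0$;
3. a point $W_K\in\mathcal S$ for each $K\in\Omega$, such that $F_Q(W_K)=J_Q(K)$ for all $Q\succ0$.

Its *bound* is $L(Q)=\inf_{\mathcal S}F_Q$.

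Free variables and multiple LMIs can be put in this form. No regularity is required of $F_Q$ in $Q$ or of $W_K$ in $K$. We always have $L(Q)\le\inf_\Omega J_Q$, so $L(Q)\le J^{\rm opt}(Q)$ whenever $\Omega$ contains an optimal gain. Whichever controller is recovered, the optimality degree cannot exceed $L(Q)/J^{\rm opt}(Q)$ when $L(Q)\ge0$. Definition 1 includes moment relaxations of every fixed order. Its relation to the programs of [1] is given in Remarks 1 and 2.

### C. Controller Structures

**Definition 2.** A pattern is *tame* if all but at most one of its free entries lie in a single row or a single column, or if all of them lie in a $2\times2$ submatrix. Otherwise it is *wild*.

A *reduction* of a pattern is obtained by deleting, permuting and merging rows or columns. Merging replaces two rows, or two columns, by their union. A reduction is described by a linear map $K\mapsto\hat K=SKT$ from $\mathcal K$ onto the reduced gain space, where $S$ and $T$ are 0–1 matrices. A plant $(A,\hat B,\hat C,c)$ for the reduced pattern yields the plant $(A,\hat BS,T\hat C,c)$ for the original one, with closed-loop matrix $A+\hat B\hat K\hat C$.

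**Lemma 1.** *Every wild pattern reduces to one of the following:*

- *(D) the $3\times3$ diagonal pattern;*
- *(H) a $3\times3$ pattern containing $(1,1),(1,2),(2,3),(3,3)$;*
- *(Z) a $2\times3$ pattern containing $(1,1),(1,2),(2,2),(2,3)$, or its transpose.*

*Proof.* Suppose that three free entries lie in distinct rows and columns. Pass to a $3\times3$ submatrix with these entries on the diagonal. If it is not (D), we may assume that $(1,2)$ is free, and merging rows 2 and 3 gives (Z).

Otherwise, by König's theorem, two lines cover all free entries. If the lines are a row and a column, wildness forces each to have two free entries outside the other. This gives (H).

If the lines are two rows, wildness forces each to have at least two free entries, and forces at least three columns to be used. When the rows share a column, keep it together with one further column of each row, chosen distinct. When they share none, keep two columns of each row and merge one column of the first with one of the second. Both cases give (Z). The case of two columns is symmetric. □

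## III. NEAR-EXACT RELAXATIONS FOR TAME PATTERNS

Suppose that the free entries consist of a vector $k$ in one line and one further entry $t$. Define $\mathbf m(K)=(1,t)\otimes(1,k)$. If there is no further entry, define $\mathbf m(K)=(1,k)$. The only remaining tame pattern is a full $2\times2$ block, for which we set
$$\mathbf m(K)=(1,K_{11},K_{12},K_{21},K_{22},K_{11}K_{22}-K_{12}K_{21}).$$
In each case, every minor of $K$ is a linear function of $\mathbf m(K)$.

The vectors $\mathbf m(K)$ parametrize a dense set of the real points of a Segre variety $\mathbb P^1\times\mathbb P^q$, a projective space, or a smooth indefinite quadric. These are varieties of minimal degree with Zariski dense real points. On such a variety, every nonnegative quadratic form is a sum of squares of linear forms [16, Theorem 1.1]. Let
$$\mathcal M=\{M\succeq0:\ M\in\operatorname{span}\{\mathbf m(K)\mathbf m(K)^T:K\in\mathcal K\}\}.$$
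If $f(K)=\mathbf m(K)^TF\mathbf m(K)$ and $M\in\mathcal M$, then $M[f]:=\langle F,M\rangle$ does not depend on the choice of $F$. The cited theorem gives
$$f\ge0\text{ on }\mathcal K\quad\Longrightarrow\quad M[f]\ge0\ \text{ for all }M\in\mathcal M. \tag{1}$$

**Theorem 1.** *Fix a tame pattern, a plant, a horizon $p\le\infty$ and a nonempty compact set $\Omega$ of admissible gains. For every $\eta\in(0,1)$, there is an SDP relaxation on $\Omega$ of size $O(\eta^{-2l})$ such that*
$$L(Q)\ge(1-\eta)J^{\rm opt}(Q)\qquad\text{for all }Q\succ0 .$$
*Its feasible set is also independent of $R$ and $\alpha$.*

*Proof.* Let $z=(x,u)$ and $d(s,K)=\det(I-s(A+BKC))$. The signals solve the linear system $(I-sA)x-sBu=c$, $u-KCx=0$. By Cramer's rule, each entry of $d\cdot z$ has the form $\det(X_0+X_1KX_2)$ with $X_i$ independent of $K$. By the Cauchy–Binet formula, this is a linear combination of minors of $K$. Hence
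$$z(s,K)=\Xi(s)\mathbf m(K)/d(s,K)$$
for a polynomial matrix $\Xi$. Define
$$Z(K)=\operatorname{diag}\Big(\sum_{\tau=0}^p z[\tau]z[\tau]^T,\ \|K\|^2\Big),\qquad \Theta=\operatorname{diag}(Q,R,\alpha),$$
so that $J_Q(K)=\langle\Theta,Z(K)\rangle$. For $\xi\in\Omega$, define $Z_\xi(K)$ in the same way from the signal $\Xi(s)\mathbf m(K)/d(s,\xi)$. This matrix is defined and positive semidefinite for *all* $K\in\mathcal K$, and its entries are quadratic forms in $\mathbf m(K)$.

By compactness, the coefficients of $1/d(s,\xi)$ up to order $p$ have bounded $\ell_1$ norm for $\xi\in\Omega$. Hence there is a radius $\varrho$, proportional to $\eta$, with the following property. If $\xi\in\Omega$ and $\|K-\xi\|\le\varrho$, then $K$ is admissible and the coefficients of $d(s,K)/d(s,\xi)-1$ up to order $p$ have $\ell_1$ norm at most $\eta$. Applying Young's convolution inequality to every scalar combination of the entries of $z$ gives
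$$(1-\eta)^2Z(K)\preceq Z_\xi(K)\preceq(1+\eta)^2Z(K). \tag{2}$$

Cover $\Omega$ by $O(\eta^{-2l})$ balls of radius $\eta\varrho$ with centers $\xi_j\in\Omega$. Consider the problem of minimizing $\langle\Theta,Z\rangle$ over symmetric $Z$ and $M_j\in\mathcal M$, subject to
$$\sum_jM_j[1]=1,\qquad M_j\big[\|K-\xi_j\|^2\big]\le\eta^2\varrho^2M_j[1],\qquad(1+\eta)^2Z\succeq\sum_jM_j[Z_{\xi_j}],$$
where $M_j[\cdot]$ acts entrywise. Given $K\in\Omega$, choose a ball containing it. Set the corresponding $M_j$ to $\mathbf m(K)\mathbf m(K)^T$, the others to zero, and $Z=Z(K)$. This point is feasible by (2), so the problem is a relaxation on $\Omega$.

Let $\gamma=(1-\eta)^2J^{\rm opt}(Q)$. The function
$$\langle\Theta,Z_{\xi_j}(K)\rangle+\gamma\varrho^{-2}\|K-\xi_j\|^2-\gamma$$
is nonnegative on $\mathcal K$. Indeed, the first term is at least $\gamma$ when $\|K-\xi_j\|\le\varrho$, by (2), and the second term is at least $\gamma$ otherwise. By (1), every feasible point satisfies
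$$\langle\Theta,M_j[Z_{\xi_j}]\rangle\ge\gamma(1-\eta^2)M_j[1].$$
Summing over $j$ gives $L(Q)\ge\gamma(1-\eta^2)/(1+\eta)^2\ge(1-4\eta)J^{\rm opt}(Q)$. It remains to replace $\eta$ by $\eta/4$. □

## IV. THE MOVING-CUSP OBSTRUCTION

### A. From Cusps to Unbounded Gaps

A set in $\mathbb R^k$ has a *cusp* at $\xi$ if it coincides near $\xi$ with the image of a smooth arc
$$\gamma(t)=\xi+t^2\nu+O(t^3),\qquad |t|<t_0,\quad\nu\ne0,$$
where $t_0$ can be taken arbitrarily small.

Let $\pi:\mathcal K\to\mathbb R^k$ and $\iota:\mathbb R^k\to\mathcal K$ be linear maps such that $\pi\iota$ is the identity and every $\iota h$ is admissible. A function $f$ on $\mathbb R^k$ is *realizable* if some $Q'\succeq0$ satisfies
$$\sum_{\tau=0}^px[\tau]^TQ'x[\tau]\ge f(\pi K)$$
for all admissible $K$, with equality whenever $K=\iota h$.

**Proposition 1.** *Suppose that the following conditions hold.*

*(a) There is a polynomial map $U$ on $\mathbb R^k$ such that $\|U(h)-z\|^2$ is realizable for every vector $z$.*

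*(b) There is a smooth map $\rho$ on an open neighborhood $\mathcal O$ of $U(0)$ such that $\rho(U(h))=h$ whenever $U(h)\in\mathcal O$.*

*(c) For every $\xi$ near $0$, there is a polynomial map $\Phi$ such that $\|\Phi(h)-\Phi(\xi)\|^2$ is realizable and $\{h:\Phi(h)=\Phi(\xi)\}$ has a cusp at $\xi$.*

*Let $R\succ0$, $\alpha\ge0$ and $\beta>0$, and let $\Omega$ contain all admissible gains of norm at most $\beta$. Then, for every SDP relaxation on $\Omega$, there are weights $Q_\varepsilon\succeq I$ such that*
$$\lim_{\varepsilon\downarrow0}J^{\rm opt}(Q_\varepsilon)=\infty,\qquad\limsup_{\varepsilon\downarrow0}L(Q_\varepsilon)<\infty. \tag{3}$$

*Proof.* Choose an open ball $\mathcal B$ about $0$ on which (c) holds, with $\iota\mathcal B\subseteq\Omega$ and $U(\mathcal B)\subseteq\mathcal O$.

*Step 1: Smooth certificates.* This step follows [9], [10], [15]. Let $\mathcal A'$ be the affine hull of the matrices $W_{\iota h}$ for $h\in\mathcal B$. Let $L'(Q)\ge L(Q)$ be the infimum of $F_Q$ over the positive semidefinite matrices in $\mathcal A'$.

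Since $J_Q$ is affine in $Q$, so is the restriction of $F_Q$ to $\mathcal A'$. Moreover, $J_Q(\iota h)$ is rational in $h$. Therefore
$$\{(h,W)\in\mathcal B\times\mathcal A':\ W\succeq0,\ F_Q(W)=J_Q(\iota h)\text{ for all }Q\}$$
is a semialgebraic set that projects onto $\mathcal B$. A projection of a semialgebraic set has a semialgebraic section, and a semialgebraic function is smooth off a proper algebraic subset [10, Theorems 4 and 6]. We may thus choose a section $W(h)$ such that $W(h)^{1/2}$ is smooth near some $\xi\in\mathcal B$.

All matrices in $\mathcal A'$ are supported on the sum of the ranges of the $W_{\iota h}$. An average of finitely many $W_{\iota h}$ is positive definite on that subspace, so Slater's condition holds there. If $L(Q)\ge0$, strong duality provides $Y\succeq0$ with $F_Q(W)-L'(Q)=\langle Y,W\rangle$ on $\mathcal A'$. Consequently,
$$J_Q(\iota h)-L(Q)=\|Y^{1/2}W(h)^{1/2}\|^2+\big(L'(Q)-L(Q)\big). \tag{4}$$
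The right side is a sum of squares of functions in the space $\mathcal V$ spanned by $1$ and the entries of $W(h)^{1/2}$. This space is finite-dimensional and independent of $Q$, and its elements are smooth near $\xi$.

*Step 2: The weights.* Take $\Phi$, $\gamma$ and $\nu$ from (c) at this point $\xi$. Shrink $t_0$ so that, on $[-t_0,t_0]$, we have $\langle\gamma(t)-\xi,\nu\rangle\ge0$ and the arc stays in the region of smoothness. Define
$$\zeta=DU(\xi)\nu,\qquad z_\varepsilon=U(\xi)-\varepsilon\zeta,\qquad X_\varepsilon=\{h:\|U(h)-z_\varepsilon\|\le\delta\varepsilon\}.$$
By (b), $D\rho(U(\xi))\zeta=\nu$. Hence, for a small fixed $\delta>0$ and all small $\varepsilon$, every $h\in X_\varepsilon$ satisfies
$$\|h-\xi+\varepsilon\nu\|\le\varepsilon\|\nu\|/2 .$$
So $X_\varepsilon$ is compact, lies close to $\xi$, and satisfies $\langle h-\xi,\nu\rangle<0$. It is therefore disjoint from the level set of $\Phi$ through $\xi$.

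Choose $M_\varepsilon>0$ such that $M_\varepsilon\|\Phi(h)-\Phi(\xi)\|^2\ge\delta^2\varepsilon^2$ on $X_\varepsilon$. Let $Q'$ realize $\|\Phi-\Phi(\xi)\|^2$, let $Q''_\varepsilon$ realize $\|U-z_\varepsilon\|^2$, and set
$$Q_\varepsilon=I+\varepsilon^{-3}(M_\varepsilon Q'+Q''_\varepsilon).$$
Whether or not $\pi K\in X_\varepsilon$, every admissible $K$ has cost at least $\delta^2/\varepsilon$. This proves the first part of (3).

*Step 3: The bound.* Write $L=L(Q_\varepsilon)$. We may assume that $L\ge0$. The term containing $M_\varepsilon$ vanishes along the arc, so
$$j(t):=J_{Q_\varepsilon}(\iota\gamma(t))=J_I(\iota\gamma(t))+\varepsilon^{-3}\|U(\gamma(t))-z_\varepsilon\|^2 .$$
For a smooth function $f(t)$ with Taylor coefficients $f_i$ at $0$, define $E[f]=f_0-\varepsilon f_2+\varepsilon^2f_4$. If $g$ is a smooth vector function with $g_1=0$, direct expansion gives
$$E\big[\|g\|^2\big]=\|g_0-\varepsilon g_2\|^2+2\varepsilon^2\langle g_0,g_4\rangle. \tag{5}$$

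First apply (5) to $U(\gamma(t))-z_\varepsilon$. Its constant coefficient is $\varepsilon\zeta$, its quadratic coefficient is $\zeta$, and its quartic coefficient is independent of $\varepsilon$. The right side of (5) is then $O(\varepsilon^3)$, so $E[j]=O(1)$.

Next, (4) gives $j-L=\|g\|^2$, where each component of $g$ belongs to $\mathcal V\circ\gamma$. Since $\gamma'(0)=0$, we have $g_1=0$. Furthermore,
$$\|g_0\|^2\le j(0)=O(\varepsilon^{-1}).$$
On the fixed finite-dimensional space $\mathcal V\circ\gamma$, the quartic Taylor coefficient is bounded by a constant times the $L^2[-t_0,t_0]$ norm. Summing over the components of $g$ yields
$$\|g_4\|^2\le\text{const}\cdot\int_{-t_0}^{t_0}j(t)\,dt=O(\varepsilon^{-3}).$$
By (5),
$$L=E[j]-E\big[\|g\|^2\big]\le O(1)+2\varepsilon^2\|g_0\|\,\|g_4\|=O(1).\qquad\square$$

### B. Moving a Cusp

The next lemma reduces the geometric part of (c) to a calculation at the origin. Let $\Phi(h,\lambda)\in\mathbb R^{k-1}$ be polynomial in $h\in\mathbb R^k$ and $\lambda\in\mathbb R^3$, with $\Phi(0,\lambda)=0$. Suppose that $\Phi_1,\dots,\Phi_{k-2}$ and two linear functions $v,w$ of $h$ are local coordinates at $h=0$ when $\lambda=0$. Let $f(v,w,\lambda)$ be the restriction of $\Phi_{k-1}$ to the surface $\Phi_1=\dots=\Phi_{k-2}=0$.

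**Lemma 2.** *Suppose that, at $v=w=0$ and $\lambda=0$,*
$$f_v=f_w=f_{vw}=f_{ww}=0,\qquad f_{vv}f_{www}\ne0,\qquad\det\frac{\partial(f_v,f_w,f_{ww})}{\partial\lambda}\ne0. \tag{6}$$
*Then, for every $\xi$ near $0$, there is a $\lambda$ such that the level set of $\Phi(\cdot,\lambda)$ through $\xi$ has a cusp at $\xi$.*

*Proof.* Express $\Phi_{k-1}$ as a function $F$ of the coordinates $(\Phi_1,\dots,\Phi_{k-2},v,w)$ and of $\lambda$. Consider the equations
$$F_v=F_w=F_{vv}F_{ww}-F_{vw}^2=0,$$
evaluated at the point $\xi$. They hold at $(\xi,\lambda)=(0,0)$, and by (6) their Jacobian in $\lambda$ is nonsingular there. The implicit function theorem gives a continuous solution $\lambda(\xi)$.

Restrict $F$ to the level surface of $\Phi_1,\dots,\Phi_{k-2}$ through $\xi$. This function has a critical point at $\xi$. By continuity, its Hessian has rank one and its third derivative along the kernel of the Hessian is nonzero. By the splitting lemma [18], it equals $F(\xi)\pm(V^2-W^3)$ in suitable analytic coordinates $(V,W)$. Its level set is the arc $(V,W)=(t^3,t^2)$. □

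## V. FINITE-HORIZON ODC PROBLEM

**Theorem 2.** *For every wild pattern and every finite $p\ge6$, there is a plant with at most $4p+1$ states and the following property. Let $R\succ0$, $\alpha\ge0$ and $\beta>0$, and let $\Omega$ contain all admissible gains of norm at most $\beta$. Then every SDP relaxation on $\Omega$ satisfies (3) for some weights $Q_\varepsilon\succeq I$.*

The proof occupies the rest of this section. We verify the conditions of Proposition 1 for the three patterns of Lemma 1.

Realizability involves only the state, and the state depends only on the reduced gain $\hat K$. We may therefore work with the reduced pattern, composing $\pi$ with $K\mapsto\hat K$ and $\iota$ with a linear right inverse of that map. Hats are omitted from now on. In cases (D) and (Z), the vector $h$ lists all free entries of the reduced gain.

### A. Delay Plants

Let $b(s)$ and $G(s)$ be a polynomial vector and a polynomial matrix of degree at most $N$, with $G(0)=0$. The relation
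$$y=b+Gu$$
is implemented by a plant whose state has two parts. One part stores $u[\tau-1],\dots,u[\tau-N]$ and is initially zero. The other is a shift register of length $N+1$ that carries a single unit pulse. With at most three inputs, there are at most $4N+1$ states, and $A$ is nilpotent.

Consider a scalar signal $e=e_0+a^Tu$, where $e_0(s)$ and $a(s)$ have degree less than $q\le N$. Then $e[\tau-(N+1-q)]$ is a fixed linear function of $x[\tau]$. Its square defines a weight $Q'\succeq0$ with
$$\sum_{\tau=0}^px[\tau]^TQ'x[\tau]=\begin{cases}\sum_{\tau<q}e[\tau]^2,&p=N,\\[2pt]\sum_{\tau\ge0}e[\tau]^2,&p=\infty.\end{cases} \tag{7}$$
Such weights can be added, and $e_0$ allows arbitrary constants to be subtracted from the first $q$ coefficients. In this section $N=p$, and power series are truncated at the required degree.

### B. Pattern (D)

Let $K=\operatorname{diag}(h_1,h_2,h_3)$ and
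$$y_1=1+(s+4s^2)u_2,\qquad y_2=1+su_1,\qquad y_3=1+s^2u_3 .$$
The map $U(h)=u[0]=h$ satisfies (a) and (b). Define
$$e=u_1-u_2+(1+\lambda_3)u_3+s^2(\lambda_1u_1+\lambda_2u_2).$$
Then $e[1]=0$ identically, and
$$\begin{aligned}e[0]&=h_1-h_2+(1+\lambda_3)h_3,\\ e[2]&=(h_1-h_2)h_1h_2+4h_1h_2+(1+\lambda_3)h_3^2+\lambda_1h_1+\lambda_2h_2 .\end{aligned}$$
Take $\Phi=(e[0],e[2])$. The realizability required in (c) follows from (7) with $q=3$. With $v=h_1+h_2$ and $w=h_1-h_2$,
$$f=v^2-\frac{\lambda_3}{1+\lambda_3}w^2+\frac{w(v^2-w^2)}4+\lambda_1\frac{v+w}2+\lambda_2\frac{v-w}2 .$$
This satisfies (6), so (c) holds.

### C. Pattern (H)

Let $h=\pi K=(K_{11},K_{12},K_{23},K_{33})$, and let $\iota$ set all other entries to zero. Choose
$$y_1=s^3\big(1+su_2+s^2(u_3-u_2)\big),\qquad y_2=s^3(s+s^2u_2),\qquad y_3=1 .$$
For every $3\times3$ gain, $u_2=h_3+O(s^3)$, $u_3=h_4+O(s^3)$, and
$$u_1=K_{13}+s^3h_1+s^4(h_1h_3+h_2)+s^5\big(h_1(h_4-h_3)+h_2h_3\big)+O(s^6).$$
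When $K=\iota h$, the term $K_{13}$ and all remainders vanish.

The map $U=(u_2[0],u_3[0],u_1[3],u_1[4],u_1[5])$ depends only on $h$ and has a polynomial left inverse. This gives (b). Condition (a) follows from (7) with $q=6$, because the remaining coefficients contribute nonnegative terms that vanish when $K=\iota h$.

Define
$$e=u_1-s^3\big((1+(1+\lambda_3)s)u_2+u_3\big)+s^5(\lambda_1u_2+\lambda_2u_3)$$
and $\Phi=(e[3],e[4],e[5])$. Explicitly,
$$\begin{aligned}\Phi_1&=h_1-h_3-h_4,\\ \Phi_2&=h_1h_3+h_2-(1+\lambda_3)h_3,\\ \Phi_3&=h_1(h_4-h_3)+h_2h_3+\lambda_1h_3+\lambda_2h_4 .\end{aligned}$$
All other coefficients of $e$ vanish when $K=\iota h$, so the realizability in (c) again follows from (7). With $v=h_4$ and $w=h_3$,
$$f=v^2+\lambda_3w^2-w^3-vw^2+\lambda_1w+\lambda_2v,$$
which satisfies (6).

### D. Pattern (Z)

Let $K$ be $2\times3$ with $k\in\{4,5,6\}$ free entries. By reversing the order of the rows and the columns, we may assume that $K_{13}=0$ when $k=5$. When $k=4$, also $K_{21}=0$.

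We treat both orientations through the signal
$$e=a^TK(I-GK)^{-1}b,\qquad G=[G_1\ \ G_2].$$
It is the output $a^Tu$ of the plant $y=b+Gu$ under the gain $K$. It is also the output $b^Tu$ of the plant $y=a+G^Tu$ under the gain $K^T$. Take $\Phi=(e[0],\dots,e[k-2])$. The realizability in (c) follows from (7) with $q=k-1$.

*1) The base point.* Since $\operatorname{adj}(I-X)=I-\operatorname{adj}X$ for $2\times2$ matrices,
$$H:=\det(I-KG)\,e=a^TKb+\det\big(K\,[\,a_1G_2-a_2G_1\ \ \ b\,]\big). \tag{8}$$
Define
$$\psi=\frac s{1+s}=s-s^2+s^3-s^4+\cdots,\qquad\varphi=\frac{s^2}{(2+s)^2}=\frac{s^2}4-\frac{s^3}4+\frac{3s^4}{16}-\cdots,$$
$$a^0=(1,\,1+s)^T,\qquad b^0=(s,\,1,\,\psi)^T,\qquad g=(s+\varphi,\,0,\,\varphi)^T .$$
Let $\mathbf e_i$ be the standard basis of $\mathbb R^3$, and let $\kappa$ be a constant to be chosen later.

For the gain $K$, the plant and the output filter are given by
$$\begin{gathered}b=b^0,\qquad G_1=\kappa s^{k-2}\mathbf e_1,\qquad G_2=g+(1+s)G_1,\\ a=\big(1,\ (1+\lambda_3)(1+s)+\lambda_1s^{k-2}+\lambda_2s^{k-3}\big)^T .\end{gathered}$$
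For the gain $K^T$, they are given by
$$\begin{gathered}a=a^0,\qquad G_1=0,\qquad G_2=g+\kappa s^{k-3}b^0,\\ b=b^0+\lambda_1s^{k-2}\mathbf e_1+\lambda_2s^{k-2}\mathbf e_3+\lambda_3s\,\mathbf e_1 .\end{gathered}$$
In both cases $G(0)=0$, and $\lambda$ enters only the output filter.

For (a) and (b), take $U=[u[0]\ u[1]\ u[2]]$. The matrix $Y=[y[0]\ y[1]\ y[2]]$ is an affine function of $U$. It has full row rank at $U=0$, because the entries of $b^0$, and those of $a^0$, are linearly independent modulo $s^3$. Near $U=0$, the gain therefore equals $UY^+$, where $Y^+$ is the pseudoinverse. This is a smooth function of $U$.

Let $M_{ij}$ be the minor of $K$ on columns $i$ and $j$. The three $2\times2$ minors of $[g\ \ b^0]$, on rows $12$, $13$ and $23$, are $s+\varphi$, $4\varphi$ and $-\varphi$. Hence, at $\lambda=0$, both orientations give
$$H=\Lambda_1+s\Lambda_2+s^2\Lambda_3+\psi\Lambda_4+\varphi P, \tag{9}$$
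where
$$\begin{gathered}\Lambda_1=K_{12}+K_{22},\qquad\Lambda_2=K_{11}+K_{21}+K_{22}+K_{23}+M_{12},\\ \Lambda_3=K_{21},\qquad\Lambda_4=K_{13},\qquad P=M_{12}+4M_{13}-M_{23}.\end{gathered}$$
Only $\Lambda_1,\dots,\Lambda_{k-2}$ are nonzero on the pattern. Their multipliers in (9) form a basis of the power series modulo $s^{k-2}$.

Let $\omega$ be the linear functional on power series modulo $s^{k-1}$ that annihilates these multipliers and satisfies $\omega(s^{k-2})=1$. For $k=4$ it extracts the coefficient of $s^2$, for $k=5$ that of $s^3$, and for $k=6$ the sum of those of $s^3$ and $s^4$. Thus $\omega(\varphi)$ equals $1/4$, $-1/4$ and $-1/16$, respectively. In particular, it is nonzero.

Since $\det(I-KG)=1+O(s)$, the surface in Lemma 2 is defined by $H\equiv0$ modulo $s^{k-2}$. On this surface,
$$f=H[k-2]=\omega(H). \tag{10}$$
Take $v=K_{11}-K_{23}$ and $w=K_{11}+K_{23}$. By (9), these complete $\Phi_1,\dots,\Phi_{k-2}$ to local coordinates. At $\lambda=0$, the tangent plane of the surface at the origin is
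$$\mathcal T=\{K_{21}=K_{13}=0,\ \ K_{12}=-K_{22}=K_{11}+K_{23}\}.$$

*2) The singularity.* At $\lambda=0$, equations (9) and (10) give $f=\omega(\varphi)P$. They also show that each $\Lambda_j$ is a constant multiple of $P$ on the surface.

Let $P_0(v,w)$ be the restriction of $P$ to the comparison surface $\Lambda_1=\dots=\Lambda_4=0$. There, $K_{22}=-K_{12}=-w/(1+K_{11})$, so
$$P_0=4K_{11}K_{23}-\frac{w^2}{1+K_{11}}=-v^2+\frac{w^2(v+w)}2+O(\|(v,w)\|^4).$$
Points of the two surfaces with the same $(v,w)$ differ by $O(|P|)$, and the gradient of $P$ is $O(\|K\|)$. Hence $P=P_0\,(1+O(\|(v,w)\|))$ on the surface of Lemma 2. This proves the first two conditions in (6).

*3) The Jacobian.* By (8) and (10), the differential of $f$ at the origin is the restriction of the linear form $\omega(a^TKb)$ to the tangent plane. This form vanishes identically when $\lambda=0$. The derivatives of $(f_v,f_w)$ in $\lambda$ are therefore represented by the forms $\omega(\partial_{\lambda_i}(a^TKb))$ on $\mathcal T$:

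| Gain | $\lambda_1$ | $\lambda_2$ | $\lambda_3$ |
|---|---|---|---|
| $K$ | $K_{22}$ | $K_{23}+\omega(s^{k-3})K_{22}$ | $\omega((1+s)K_{22}+sK_{23})=0$ |
| $K^T$ | $K_{11}$ | $K_{23}$ | $\omega(sK_{11})=0$ |

In each row, the first two forms are independent on $\mathcal T$. It remains to ensure that $\partial f_{ww}/\partial\lambda_3\ne0$.

Set $\lambda_1=\lambda_2=0$. In both orientations, (8) and $b^0(0)=\mathbf e_2$ show that the only term of $H$ modulo $s^{k-1}$ that depends on $\kappa$ is
$$-\kappa\lambda_3s^{k-2}M_{12}.$$
This term leaves the surface unchanged and adds $-\kappa\lambda_3M_{12}$ to $f$. On $\mathcal T$ we have $M_{12}=-w(v+w)/2$. Hence $\partial f_{ww}/\partial\lambda_3$ at $\lambda=0$ equals $\kappa$ plus a constant independent of $\kappa$. It is nonzero for at least one $\kappa\in\{0,1\}$, and we fix that value.

This verifies (6) in the last case and completes the proof of Theorem 2. □

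**Remark 1.** The conclusion of Theorem 2 applies to the three finite-horizon relaxations of [1].

- The constraints of the dense relaxation [1, (24)] depend on $Q$ only through an orthogonal change of variables. After undoing it, the program fits Definition 1.
- The sparse relaxation [1, (20)] is no stronger, by [1, Remark 3].
- The constraints of the computationally cheap relaxation [1, (31)] do not involve $Q$. Its objective becomes linear after introducing matrix upper bounds on $XX^T$ and $UU^T$, in the notation of [1].

The assumptions in [1] that $C$ has full row rank and that $m,r\le n$ can be met by appending states that remain zero. This does not affect our proofs.

## VI. INFINITE-HORIZON ODC PROBLEM

**Theorem 3.** *Let $p=\infty$, and suppose that the pattern reduces to (H). This holds in particular if it has four free entries in distinct rows and columns. Then there is a plant with 25 states and nilpotent $A$ for which the conclusion of Theorem 2 holds.*

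*Proof.* Given four such entries, place them on the diagonal of a $4\times4$ submatrix. Merging rows 1 and 2, and columns 3 and 4, gives (H).

Use the plant of Section V-C with $N=6$. Under a gain $\iota h$, the inputs $u_2$ and $u_3$ depend only on the pulse register. The input $u_1$ depends only on that register and on past values of $u_2$ and $u_3$, and it feeds no sensor. The closed-loop matrix is therefore nilpotent, so $\iota h$ is admissible.

In Section V-C, the coefficients used in $U$ and $\Phi$ depend only on $\pi K$. All other coefficients of the penalized signals, of every order, vanish when $K=\iota h$. The second case of (7) thus gives the required realizability, and Proposition 1 applies. □

The hypothesis holds for every communication topology in which at least four stations use their own measurements. The theorem also covers the stochastic problem of [1, Section V]. Indeed, a unit-variance scalar disturbance entering through the vector $c$, with no measurement noise, has steady-state cost $J_Q(K)$.

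**Remark 2.** The Lyapunov-domain relaxations [1, (48), (49)] have $Q^{-1}$ or a shifted version of it in their constraints. They nevertheless satisfy (3) on the plant of Theorem 3, padded as in Remark 1, when $\alpha=0$ and every input has a free gain.

To see this, let $K_c$ be the optimal unstructured state feedback, with cost $J_c$. In the notation of [1], let $P=G^{-1}$ be its Lyapunov matrix for the weight $Q+\delta I$, and set $L=K_cG$ and $K=0$. This extends to a feasible point of (48) by taking $\mathbf W_{22}$ and $\mathbf W_{33}$ large. It extends to a feasible point of (49) by taking
$$\mathbf W_{22}=G\Phi^{-T}\Phi^{-1}G+(\delta/\mu)G^2$$
and $\mathbf W_{33}$ a large multiple of $I$. Letting $\delta\downarrow0$ shows that both bounds are at most $J_c$.

By the Riccati equation, $J_c$ is in turn at most the value of the following program:
$$\text{minimize }\langle\operatorname{diag}(Q,R),Z\rangle\quad\text{subject to}\quad Z\succeq0,\quad Z_{xx}=[A\ B]\,Z\,[A\ B]^T+cc^T,$$
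where $Z_{xx}$ is the state block of $Z$. This program fits Definition 1, so Theorem 3 applies to it.

## VII. CONCLUSIONS

For finite horizons of length at least six, the sparsity pattern determines whether SDP relaxations with a feasible set independent of $Q$ can guarantee a positive optimality degree on every plant. Given a compact set containing an optimal gain, tame patterns admit degrees arbitrarily close to 100%. Every wild pattern has a plant on which no such relaxation, of any size, guarantees more than 0%. For a fully decentralized controller with scalar gains, the transition occurs between two and three gains.

The classification is not complete for horizons shorter than six or for the infinite horizon. In the latter case, two decentralized gains fall under Theorem 1 and four under Theorem 3, while the case of three remains open. It is also open how quickly the size of a relaxation must grow with the condition number of $Q$.
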